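# Minimum-trace ellipsoidal correction from one-sided measurements: the exact update and the cost of reducing halfspaces to strips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ellipsoidal set-membership estimators turn a one-sided measurement into a strip by adding the parallel supporting hyperplane of the current ellipsoid. This loses nothing when the volume is minimized. We ask what it loses when the criterion is the trace, that is, the sum of the squared semi-axes.

The loss is unbounded, already in the plane. Started from the unit disc on one strip and three halfplanes, the minimum-trace strip recursion can stop at a trace arbitrarily many times the optimum, however often the data are reprocessed.

We then determine the true minimum-trace ellipsoid containing the intersection of an ellipsoid and a halfspace. It generally uses a non-parallel supporting hyperplane, and it is given by one scalar equation. An explicit $O(n^2)$ version of this update never increases the trace. Let it be iterated on halfspaces that define a nonempty compact set $\mathcal K$ inside the initial ellipsoid. As its tolerance tends to zero, the trace falls to at most $(\sum_i\sigma_i^{2/3})^3$, where the $\sigma_i$ are the semi-axes of any ellipsoid containing $\mathcal K$. This is within a factor $(\dim\mathcal K)^2$ of the optimum. For $n\ge2$ and any positive $\sigma_i$, no method that uses one halfspace at a time and never increases the trace has a better guarantee. Degenerate ellipsoids are allowed, and all proofs are in the appendices.

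## 1. Notations and definitions

1. $\|\cdot\|$ is the Euclidean norm, $\mathcal B$ is the closed unit ball and $\mathbb E$ denotes expectation.
2. For $c\in\mathbb R^n$ and $Q\ge0$, $\mathcal E(c,Q):=c+Q^{1/2}\mathcal B$ is a possibly degenerate ellipsoid. Its support function is $f\mapsto f^Tc+\sqrt{f^TQf}$.
3. The sum of its squared semi-axis lengths (SSAL) is $\operatorname{ssal}\mathcal E(c,Q):=\operatorname{tr}Q$. For a bounded set $\mathcal K$, $\operatorname{ssal}^*(\mathcal K)$ is the infimum of the SSAL over all ellipsoids containing $\mathcal K$.
4. The *core* of $\mathcal E(c,Q)$ is the ellipsoid $\mathcal E\big(c,Q^3/(\operatorname{tr}Q)^2\big)$, or $\{c\}$ if $Q=0$. A semi-axis $\ell_i$ of the ellipsoid gives a semi-axis $\ell_i^3/\operatorname{tr}Q$ of the core.

## 2. PROBLEM FORMULATION

We consider the correction stage of the estimator of Becis-Aubry [1]. The prediction stage supplies an ellipsoid $\mathcal E:=\mathcal E(c,Q)$ containing the state $x$; the matrix $Q$ is written $\varsigma P$ in [1]. A measurement states that
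$$x\in\mathcal D:=\{x:\ \underline y\le f^Tx\le\bar y\}.$$
It is *one-sided* if one of the bounds is infinite. The task is to enclose $\mathcal E\cap\mathcal D$ in a new ellipsoid.

**Assumptions 2.1.**

1. $w:=\sqrt{f^TQf}>0$. Otherwise $f^Tx$ is constant on $\mathcal E$.
2. $\mathcal E\cap\mathcal D\neq\emptyset$. In Theorems 3.1 and 3.3, this set also has nonempty interior relative to $\mathcal E$. The excluded intersections are points or hyperplane sections, which are already ellipsoids [1, §4.4].

Let $r:=\operatorname{rank}Q$ and $\tau:=\operatorname{tr}Q$. Write $Q=LL^T$ with $L\in\mathbb R^{n\times r}$, and set $x=c+Lz$. Define
$$M:=\frac{L^TL}{\tau},\qquad u:=-\frac{L^Tf}{w},\qquad d:=\min\Big\{1,\frac{\bar y-f^Tc}{w}\Big\},\qquad h:=\min\Big\{1,\frac{f^Tc-\underline y}{w}\Big\}.\tag{1}$$
Then $M>0$, $\operatorname{tr}M=1$ and $\|u\|=1$. In the coordinates $z$, an ellipsoid of shape matrix $X$ has SSAL $\tau\operatorname{tr}(MX)$, and $\mathcal E\cap\mathcal D$ becomes
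$$\mathcal S:=\{z\in\mathcal B:\ -d\le u^Tz\le h\}.$$
Replacing $f$ by $-f$ if necessary, we take $d\le h$. A one-sided measurement then has $h=1$.

The truncation at $1$ in (1) is the *strip reduction* of Belforte, Bona and Cerone [3], which [1, §4.1] applies to halfspaces. The set $\mathcal S$ is then enclosed in a member of the *strip family* of Fogel and Huang [2]:
$$\big\{z:\ 1-\|z\|^2+\omega\,(u^Tz+d)(h-u^Tz)\ge0\big\},\qquad\omega\ge0.\tag{2}$$
This is the family of [1, §4.2], with $\omega=\beta/(1-\beta)$. We call *strip rule* the choice of its member of least SSAL [1, §4.3.3].

For the volume, (2) contains the best of all enclosing ellipsoids [5, 6]. For a strip centered at $c$, Kahan's theorem [7] also justifies the restriction to (2). For the trace, the weights within such families have been optimized in [2, 4, 1]. We know of no analysis of what the restriction to the family costs.

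**Aims 2.2.** We want to

1. decide exactly when a measurement allows the SSAL to decrease;
2. find the minimum-SSAL ellipsoid for a one-sided measurement;
3. determine how close to $\operatorname{ssal}^*$ one can get by repeated corrections, with and without the restriction (2).

## 3. Measurement update (correction stage)

### 3.1 Measurements that reduce the SSAL

Two numbers govern the answer:
$$q:=u^TMu=\frac{f^TQ^2f}{\tau w^2},\qquad m:=\|Mu\|=\frac{\sqrt{f^TQ^3f}}{\tau w}.\tag{3}$$
They satisfy $m^2\le q\le m\le1$. Equality $q=m$ holds if and only if $Qf$ is an eigenvector of $Q$.

**Theorem 3.1 (useful measurements).** *Under Assumptions 2.1:*

1. *The strip family contains an ellipsoid of SSAL less than $\tau$ if and only if $dh<q$. Otherwise $\mathcal E$ is the unique minimizer in this family.*
2. *Some ellipsoid containing $\mathcal E\cap\mathcal D$ has SSAL less than $\tau$ if and only if $dh<q$ or $d<m$. Otherwise $\mathcal E$ is the unique minimizer among all such ellipsoids.*

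*In particular, a halfspace allows the SSAL to decrease if and only if it does not contain the core of $\mathcal E$.*

**Proof.** See Appendix A.2. ∎

The strip rule therefore discards the informative one-sided measurements with $q\le d<m$. For the volume, both $q$ and $m$ are replaced by $1/r$, the classical shallow-cut threshold [5, 11], and there is no gap.

**Remark 3.1.** In the notation of [1, §4.3.3], the condition $dh<q$ reads $\tau(\gamma^2-\delta^2)<\nu\varsigma$. The coefficient $b_0$ printed there has the opposite sign on $\nu\varsigma$. We work with the actual minimizer over (2), so nothing below depends on that coefficient.

### 3.2 Ellipsoids bounding the intersection of an ellipsoid with a halfspace

For $h=1$, the family (2) multiplies the measured inequality by the parallel tangent inequality $1-u^Tz\ge0$. Any other tangent inequality is equally valid.

Such products are known in quadratic optimization. Sturm and Zhang [8] used them to describe all quadratic functions that are nonnegative on the intersection of an ellipsoid and a halfspace, and [9] treats two parallel cuts. The optimal enclosing ellipsoid can thus be computed by semidefinite programming. We obtain explicit formulas instead, with direct proofs.

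**Theorem 3.2 (oblique family).** *Let the measurement be one-sided, with $-1\le d\le1$. For $v\in\mathbb R^r$ with $s:=\|v\|<1$, put $a:=Lu=-Qf/w$ and $b:=Lv$. Define*
$$c(v):=c+\frac{s(1+sd)\,a-(s+d)\,b}{1-s^2},\qquad
Q(v):=\frac{(1+sd)^2}{1-s^2}\Big(Q-aa^T+\frac{(a-b)(a-b)^T}{1-s^2}\Big).\tag{4}$$

1. *The ellipsoid $\mathcal E_v:=\mathcal E(c(v),Q(v))$ contains $\mathcal E\cap\mathcal D$. Its SSAL is $\tau F(v)$, where*
$$F(v):=\frac{(1+sd)^2}{1-s^2}\Big(1-q+\frac{(u-v)^TM(u-v)}{1-s^2}\Big).\tag{5}$$
2. *If $d<m$, the choice*
$$s=\frac{m-d}{4},\qquad v=\frac{s}{m}Mu,\qquad\text{that is,}\qquad b=-\frac{s\,Q^2f}{\sqrt{f^TQ^3f}},\tag{6}$$
*gives $F(v)\le\exp\big(-(m-d)^2/4\big)$.*

**Proof.** See Appendix A.3. ∎

The strip family corresponds to $v=su$. For $d=0$, $r\ge2$ and $v=u/r$, formula (4) is the usual central-cut step of the ellipsoid method.

### 3.3 Optimal value of the parameter $v$

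For $s\in(0,1)$, let $\lambda=\lambda(s)>0$ be the unique number for which
$$v_s:=(M+\lambda I)^{-1}Mu$$
has norm $s$. Put $\psi:=(u-v_s)^TM(u-v_s)$.

**Theorem 3.3 (minimum-SSAL ellipsoid).** *Let the measurement be one-sided, with $r\ge2$ and $d>-1$.*

*(case 1) If $d\ge m$, the unique minimum-SSAL ellipsoid containing $\mathcal E\cap\mathcal D$ is $\mathcal E$.*

*(case 2) If $d<m$, the equation*
$$s(1+sd)(1-s^2)(1-q+\lambda)=(d+2s+ds^2)\big[(1-s^2)(1-q)+\psi\big]\tag{7}$$
*has a solution with $\max\{0,-d\}<s<1$. For any such solution, $\mathcal E_{v_s}$ is the unique minimum-SSAL ellipsoid containing $\mathcal E\cap\mathcal D$. It belongs to the strip family if and only if $Qf$ is an eigenvector of $Q$.*

**Proof.** See Appendix A.4. ∎

In the original coordinates, $b=-(Q+\lambda\tau I)^{-1}Q^2f/w$. After one eigendecomposition of $Q$, both sides of (7) can be evaluated at a given $\lambda$ in $O(n)$ operations. For $r=1$ the intersection is a segment and needs no approximation.

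### 3.4 The output update algorithm

Consider now a family of halfspaces $f_i^Tx\le y_i$ with $\|f_i\|=1$. A two-sided measurement contributes two of them. Algorithm 1 applies the step (6) as long as the core protrudes from some halfspace by more than a tolerance $\eta$.

> **Algorithm 1.** Correction with oblique supporting hyperplanes
>
> **Require:** $c$, $Q$, the pairs $(f_i,y_i)$, $\eta>0$
> **Ensure:** $c$, $Q$
>
> 1. **while** $Q\neq0$ and some $i$ satisfies $f_i^Tc+\sqrt{f_i^TQ^3f_i}\,/\operatorname{tr}Q-y_i>\eta$ **do**
> 2. $\quad\varphi_1:=Qf_i$; $\ \varphi_2:=Q\varphi_1$; $\ w:=\sqrt{f_i^T\varphi_1}$; $\ \varrho:=\sqrt{\varphi_1^T\varphi_2}$
> 3. $\quad d:=(y_i-f_i^Tc)/w$; $\ m:=\varrho/(w\operatorname{tr}Q)$; $\ s:=(m-d)/4$
> 4. $\quad a:=-\varphi_1/w$; $\ b:=-s\varphi_2/\varrho$
> 5. $\quad$update $(c,Q)$ by (4)
> 6. **end while**

Testing one halfspace or performing one update takes $O(n^2)$ operations. No inverse, pseudo-inverse or rank computation is needed.

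## 4. Algorithm properties

### 4.1 The strip rule has no approximation guarantee

Reprocessing the same data is a standard way to improve a recursive outer ellipsoid [3]. For the strip rule, it does not give any bounded ratio to the optimum.

**Theorem 4.1 (unbounded loss).** *Let $n=2$ and $0<\varepsilon\le1/100$. Consider the measurement $|x_2|\le\varepsilon/\sqrt{1+\varepsilon^2}$ and the three one-sided measurements*
$$2\varepsilon x_1+x_2\le5\varepsilon^{3/2},\qquad-2\varepsilon x_1+x_2\le5\varepsilon^{3/2},\qquad\varepsilon x_1-x_2\le2\varepsilon^{3/2}.\tag{8}$$

1. *The feasible set $\mathcal K$ is a triangle inside the unit disc, and $\operatorname{ssal}^*(\mathcal K)\le100\varepsilon$.*
2. *Applied to the unit disc and the first measurement, the strip rule returns an ellipse of SSAL greater than $1$. None of the four measurements changes this ellipse afterwards.*
3. *Its SSAL cannot be reduced by using the four reduced strips simultaneously in (2), with arbitrary nonnegative weights.*

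**Proof.** See Appendix B.1. ∎

**Remark 4.1.** Each halfplane in (8) can be replaced by a strip whose other boundary misses the ellipse. The same failure thus occurs with two-sided noise bounds. The theorem concerns strips closed by the current ellipsoid. It does not cover methods that tighten their far sides by optimizing over all the data.

### 4.2 The sharp guarantee of the oblique update

Let
$$\mathcal K:=\bigcap_i\{x:f_i^Tx\le y_i\},\qquad\mathcal K_\eta:=\bigcap_i\{x:f_i^Tx\le y_i+\eta\}.$$
The family of halfspaces may be infinite. Denote by $\Delta_\eta$ the Hausdorff distance between $\mathcal K_\eta$ and $\mathcal K$.

**Theorem 4.2 (guarantee).** *Suppose that $\mathcal K$ is nonempty and contained in the initial ellipsoid, whose SSAL is $\tau_0$. The following hold for every order in which Algorithm 1 selects the halfspaces.*

1. *Every iterate contains $\mathcal K$, and every update decreases the SSAL.*
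2. *The algorithm stops after at most $8\tau_0/\eta^2$ updates. The final core, and hence the final center, lies in $\mathcal K_\eta$.*
3. *If $\sigma_1,\dots,\sigma_n$ are the semi-axes of any ellipsoid containing $\mathcal K$, the final SSAL $\tau_\eta$ satisfies*
$$\tau_\eta\le\Big(\sum_{i=1}^n(\sigma_i+\Delta_\eta)^{2/3}\Big)^3.\tag{9}$$
4. *As $\eta\to0$, we have $\Delta_\eta\to0$ and $\limsup\tau_\eta\le(\dim\mathcal K)^2\operatorname{ssal}^*(\mathcal K)$.*

*The same conclusions hold if each update is replaced by any ellipsoid that contains $\mathcal K$ and has no larger SSAL, such as that of Theorem 3.3.*

**Proof.** See Appendix B.2. ∎

On the example of Theorem 4.1, the limiting SSAL is therefore at most $400\varepsilon$, while the strip rule stays above $1$. The next theorem shows that (9) cannot be improved, whatever the semi-axes.

**Theorem 4.3 (optimality).** *Let $n\ge2$, $\sigma_1,\dots,\sigma_n>0$ and $\epsilon>0$. There are an ellipsoid $\mathcal E_0$ and a polytope $\mathcal K\subset\mathcal E_0$ such that:*

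1. *$\mathcal K$ lies in an ellipsoid with semi-axes $(1+\epsilon)\sigma_i$;*
2. *$\operatorname{ssal}\mathcal E_0=\big(\sum_i\sigma_i^{2/3}\big)^3$;*
3. *for every halfspace $\mathcal G\supset\mathcal K$, every ellipsoid other than $\mathcal E_0$ that contains $\mathcal E_0\cap\mathcal G$ has a larger SSAL.*

*Hence a method that encloses one such intersection at a time, and never increases the SSAL, cannot leave $\mathcal E_0$. Taking equal $\sigma_i$ shows that the factor $n^2$ is optimal for these methods.*

**Proof.** See Appendix B.3. ∎

**Remark 4.2.** The closest classical guarantee is that of the shallow-cut ellipsoid method [11, Ch. 3], which rests on John's theorem [10]. It minimizes the volume and stalls once $\mathcal K$ contains the current ellipsoid shrunk by the factor $n$. The core plays the role of this shrunken copy for the trace.

The volume method can thus stall at SSAL $n^2\sum_i\sigma_i^2$. By Hölder's inequality, $(\sum_i\sigma_i^{2/3})^3$ is smaller unless all $\sigma_i$ are equal. For $\sigma=(1,\epsilon,\dots,\epsilon)$ with $\epsilon\to0$, the two values tend to $n^2$ and $1$. On the other hand, the volume method needs a number of steps logarithmic in the precision, whereas our bound is polynomial in $1/\eta$.

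**Remark 4.3.** In a state estimator, $\mathcal K$ is the intersection of the predicted ellipsoid $\mathcal E(c_0,Q_0)$ with the measured polyhedron. The family then includes the supporting halfspaces of $\mathcal E(c_0,Q_0)$. For $Q_0>0$, these can be tested together by maximizing $\|Q_0^{-1/2}(x-c_0)\|$ over the core, which is a trust-region problem.

If the maximum is at most $1+\eta/\|Q_0\|^{1/2}$, they all pass the test. Otherwise, take the halfspace tangent where the ray from $c_0$ to the maximizer leaves $\mathcal E(c_0,Q_0)$. The core exceeds it by at least $\eta/\sqrt{\operatorname{cond}Q_0}$. With this test, the bound on the number of updates is multiplied by $\operatorname{cond}Q_0$.

### 4.3 Other size criteria

The criteria $\operatorname{tr}Q^p$ include the SSAL ($p=1$) and, after normalization, tend to the volume criterion as $p\to0$. The failure of the strip family occurs for every $p>0$.

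**Proposition 4.4.** *Fix $p>0$ and measure ellipsoids by $\operatorname{tr}Q^p$.*

1. *For $Q>0$, points 1 and 2 of Theorem 3.1 hold for this criterion, with $L=Q^{1/2}$, $M=Q^p/\operatorname{tr}Q^p$, $q=u^TMu$ and $m=\|Mu\|$.*
2. *For every $C>0$, there are a triangle and an ellipse containing it whose size exceeds $C$ times the optimum, and which the strip family cannot improve using any side of the triangle.*
3. *Let $Q>0$ and let $\mathcal K\subset\mathcal E(c,Q)$ be a nonempty intersection of halfspaces. Suppose that none of them, intersected with $\mathcal E(c,Q)$, admits a smaller enclosing ellipsoid. Then every $\mathcal E(c_*,Q_*)\supset\mathcal K$ satisfies*
$$\operatorname{tr}Q^p\le\big(\operatorname{tr}Q_*^{\,p/(1+2p)}\big)^{1+2p}\le n^{2p}\operatorname{tr}Q_*^p.$$

**Proof.** See Appendix B.4. ∎

## A. Proofs of the results of section 3

It suffices to compare ellipsoids lying in the affine hull of $\mathcal E$. Indeed, orthogonal projection onto this hull fixes $\mathcal E\cap\mathcal D$, and it strictly decreases the SSAL of any enclosing ellipsoid that is not already in the hull. We therefore work in the coordinates $z$. When $\mathcal S$ has nonempty interior, the ellipsoids containing it are nondegenerate in these coordinates.

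### A.1 Two lemmas

The first lemma is the trace version of John's optimality argument [10].

**Lemma A.1.** *Let $X>0$, $N:=\operatorname{tr}(MX)$ and $g_0(z):=1-(z-z_0)^TX^{-1}(z-z_0)$. Let $Z$ be any random vector with mean $z_0$ and covariance $\Sigma:=XMX/N$.*

1. *$\mathbb E\,g_0(Z)=0$.*
2. *For a quadratic polynomial $g$ and small $|t|$, the set $\{g_0+tg\ge0\}$ is an ellipsoid. Its shape matrix $X_t$ satisfies*
$$\tfrac{\mathrm d}{\mathrm dt}\operatorname{tr}(MX_t)\big|_{t=0}=N\,\mathbb E\,g(Z).$$
3. *If $Y>0$ and $\mathbb E\,(Z-z_1)^TY^{-1}(Z-z_1)\le1$, then $\operatorname{tr}(MY)\ge N$. Equality holds only if $(z_1,Y)=(z_0,X)$.*

**Proof.** Point 1 is the identity $\operatorname{tr}(X^{-1}\Sigma)=1$.

For point 2, let $G$ be the symmetric matrix of the quadratic part of $g$. Completing the square gives
$$X_t=\big(1+tg(z_0)+O(t^2)\big)(X^{-1}-tG)^{-1}.$$
The derivative is thus $Ng(z_0)+\operatorname{tr}(GXMX)=N\,\mathbb E\,g(Z)$.

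The hypothesis of point 3 reads
$$\operatorname{tr}(MXY^{-1}X)+N(z_1-z_0)^TY^{-1}(z_1-z_0)\le N.$$
Since $Y+XY^{-1}X-2X=(Y-X)Y^{-1}(Y-X)$, it follows that
$$\operatorname{tr}(MY)-N\ge\operatorname{tr}\big(M(Y-X)Y^{-1}(Y-X)\big)+N(z_1-z_0)^TY^{-1}(z_1-z_0).$$
As $M>0$, the right side is positive unless $(z_1,Y)=(z_0,X)$. ∎

The second lemma is a constructive special case of the moment representations in [8, 9].

**Lemma A.2.** *Let $\Sigma>0$ and $\|z_0\|^2+\operatorname{tr}\Sigma=1$. Let $\delta_+,\delta_->0$ satisfy $\delta_+\delta_-=u^T\Sigma u$, and put*
$$z_+:=z_0+\Sigma u/\delta_-,\qquad z_-:=z_0-\Sigma u/\delta_+.$$
*Suppose that $z_+,z_-\in\mathcal B$; this is automatic if $\|z_+\|=1$. Then there is a random vector $Z\in\mathcal B$ with mean $z_0$ and covariance $\Sigma$ such that $u^T(Z-z_0)\in\{\delta_+,-\delta_-\}$.*

**Proof.** Let $Y$ equal $z_+$ with probability $\delta_-/(\delta_++\delta_-)$, and $z_-$ otherwise. It has mean $z_0$ and covariance $\Sigma uu^T\Sigma/(u^T\Sigma u)$, and $u^T(Y-z_0)\in\{\delta_+,-\delta_-\}$. The matrix $C:=\Sigma-\operatorname{Cov}Y$ satisfies
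$$C\ge0,\qquad Cu=0,\qquad\operatorname{tr}C=\mathbb E\,(1-\|Y\|^2).$$
In particular $\mathbb E\|Y\|^2\le1$, so $\|z_+\|=1$ implies $\|z_-\|\le1$.

If $C=0$, take $Z=Y$. Otherwise, the spectral decomposition of $C$ provides a random unit vector $\nu\perp u$, independent of $Y$, with $\mathbb E\,\nu\nu^T=C/\operatorname{tr}C$. Given $Y$ and $\nu$, the equation
$$\zeta^2+2\zeta\,\nu^TY=1-\|Y\|^2$$
has a nonnegative and a nonpositive root. Choose $\zeta$ among them with conditional mean zero. The equation then gives $\mathbb E(\zeta^2\mid Y,\nu)=1-\|Y\|^2$.

The vector $Z:=Y+\zeta\nu$ has norm $1$, mean $z_0$ and covariance $\operatorname{Cov}Y+C=\Sigma$. Finally, $u^TZ=u^TY$. ∎

### A.2 Proof of Theorem 3.1

Apply Lemma A.1 with $z_0=0$ and $X=I$, so that $N=1$ and $\Sigma=M$. With $\xi:=Mu/m$, the polynomials
$$g_1:=(u^Tz+d)(h-u^Tz),\qquad g_2:=(u^Tz+d)(1-\xi^Tz)$$
are nonnegative on $\mathcal S$. Their expectations are
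$$\mathbb E\,g_1(Z)=dh-q,\qquad\mathbb E\,g_2(Z)=d-m.$$
If either is negative, point 2 of the lemma gives an enclosing ellipsoid of smaller SSAL. For $g_1$, that ellipsoid belongs to (2).

If $dh\ge q$, every polynomial in (2) has nonnegative expectation. Point 3 of the lemma then shows that $\mathcal E$ is the unique minimizer in (2).

Now suppose that $dh\ge q$ and $d\ge m$. Since $h\ge d$ and $m^2\le q$, we can choose
$$\max\{m,q/h\}\le\delta_-\le\min\{d,q/m\},\qquad\delta_+:=q/\delta_-.$$
Then $m\le\delta_-\le d$ and $m\le\delta_+\le h$. The points $Mu/\delta_-$ and $-Mu/\delta_+$ lie in $\mathcal B$, so Lemma A.2 gives a random vector $Z\in\mathcal S$ with mean zero and covariance $M$. Every ellipsoid containing $\mathcal S$ contains $Z$, and point 3 of Lemma A.1 applies to it.

For a halfspace, $h=1$ and $q\le m$, so the condition of point 2 reduces to $d<m$. The support function of the core at $f$ is $f^Tc+wm$. The core therefore lies in the halfspace exactly when $d\ge m$. ∎

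### A.3 Proof of Theorem 3.2

Put $\chi:=1/(1-u^Tv)>0$. The polynomial
$$G(z):=1-\|z\|^2+2\chi\,(u^Tz+d)(s-v^Tz)\tag{10}$$
is nonnegative on $\mathcal S$. It expands as
$$G(z)=1+2\chi sd+2\chi(su-dv)^Tz-z^THz,\qquad H:=I+\chi(uv^T+vu^T).$$
Since $uv^T+vu^T\ge(u^Tv-s)I$, we have $H\ge\chi(1-s)I>0$. From $Hu=\chi(u+v)$ and $Hv=\chi(v+s^2u)$ we get
$$\chi H^{-1}u=\frac{u-v}{1-s^2},\qquad\chi H^{-1}v=\frac{v-s^2u}{1-s^2}.$$
Substituting these in $H^{-1}=I-\chi H^{-1}(uv^T+vu^T)$ gives
$$H^{-1}=I-uu^T+\frac{(u-v)(u-v)^T}{1-s^2}.$$

Hence $G(z)=\rho^2-(z-z_0)^TH(z-z_0)$, where
$$z_0=\chi H^{-1}(su-dv)=\frac{s(1+sd)u-(s+d)v}{1-s^2}\tag{11}$$
and
$$\rho^2=1+\chi\big[2sd+(su-dv)^Tz_0\big]=1+\frac{s(s+2d+sd^2)}{1-s^2}=\frac{(1+sd)^2}{1-s^2}.$$
The set $\{G\ge0\}$ is thus the ellipsoid of center $z_0$ and shape matrix $\rho^2H^{-1}$. Mapping it by $x=c+Lz$ gives (4), and $\rho^2\operatorname{tr}(MH^{-1})$ gives (5).

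For the choice (6), we have $s\le1/2$ and $v=s\xi$ with $\xi=Mu/m$. Using $q\le1$ and $\xi^TM\xi\le1$,
$$F(v)=\frac{(1+sd)^2\big[1-2sm+s^2(q+\xi^TM\xi-1)\big]}{(1-s^2)^2}\le\frac{(1+sd)^2(1-2sm+s^2)}{(1-s^2)^2}.$$
Therefore
$$\log F(v)\le2sd-2sm+s^2+\frac{2s^2}{1-s^2}\le-2s(m-d)+4s^2=-\frac{(m-d)^2}{4}.\qquad∎$$

### A.4 Proof of Theorem 3.3

Case 1 follows from Theorem 3.1. Assume from now on that $d<m$.

*Existence of a solution.* The norm of $(M+\lambda I)^{-1}Mu$ decreases from $1$ to $0$ on $\lambda>0$, with nonzero derivative. So $v_s$ is well defined and smooth in $s$. The relation $M(u-v_s)=\lambda v_s$ shows that $v_s$ minimizes $(u-v)^TM(u-v)$ over $\|v\|\le s$. It also gives
$$\psi'(s)=-2\lambda s,\qquad\psi=\lambda(u^Tv_s-s^2)<\lambda(1-s^2).\tag{12}$$
In particular, $v_s$ minimizes $F$ on the sphere of radius $s$.

Put $\Phi(s):=F(v_s)$. By (5) and (12), the equation $\Phi'(s)=0$ is exactly (7). We have $\Phi(s)\to1$ as $s\to0$, and $\Phi<1$ somewhere by Theorem 3.2. Moreover $\Phi(s)\to\infty$ as $s\to1$, because $d>-1$ and because $r\ge2$ implies $q<1$. Hence $\Phi$ attains its minimum in $(0,1)$.

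The first factor of (5) has logarithmic derivative
$$\frac{2(s+d)}{(1+sd)(1-s^2)},$$
which is nonpositive for $s\le-d$. The second factor, evaluated at $v_s$, has negative derivative by (12). The minimizer therefore satisfies $s>-d$.

*Optimality.* Let $s>\max\{0,-d\}$ solve (7), and put $v=v_s$ and $\xi=v/s$. The derivatives of $F$ at $v$ vanish along the sphere of radius $s$ and along the transversal curve $s\mapsto v_s$. Thus $\nabla F(v)=0$.

Use $\theta:=v/(1-u^Tv)$ as a local coordinate; its inverse is $v=\theta/(1+u^T\theta)$. Then (10) becomes
$$G(z)=1-\|z\|^2+2(u^Tz+d)(\|\theta\|-\theta^Tz).$$
Apply Lemma A.1 to the ellipsoid $\{G\ge0\}$, for which $G=\rho^2g_0$. By point 2 of that lemma, stationarity in $\theta$ means that
$$\mathbb E\big[(u^TZ+d)(\xi-Z)\big]=0.\tag{13}$$
Take the inner product of (13) with $\theta$ and use $\mathbb E\,G(Z)=0$. This gives $\mathbb E\|Z\|^2=1$, that is, $\|z_0\|^2+\operatorname{tr}\Sigma=1$.

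By (11),
$$\delta_-:=u^Tz_0+d=\frac{(s+d)(1-u^Tv)}{1-s^2}>0.$$
Equation (13) now reads $z_0+\Sigma u/\delta_-=\xi$, which is a unit vector. Lemma A.2, with $\delta_+:=u^T\Sigma u/\delta_-$, allows us to choose $Z\in\mathcal B$ with $u^TZ\ge u^Tz_0-\delta_-=-d$. So $Z\in\mathcal S$, and point 3 of Lemma A.1 shows that $\mathcal E_v$ is the unique minimizer.

*Comparison with the strip family.* The vector $Qf=-wLu$ is an eigenvector of $Q$ exactly when $u$ is an eigenvector of $M$. In that case $v_s=su$, and (10) has the form (2) with $h=1$.

Otherwise, $M(u-v_s)=\lambda v_s$ and $\|v_s\|<1$ show that $v_s$ is not parallel to $u$. Since $Hu=\chi(u+v_s)$, the vector $u$ is not an eigenvector of $H$. It is an eigenvector of the quadratic part of every member of (2), so $\mathcal E_{v_s}$ is not such a member. ∎

## B. Proofs of the results of section 4

### B.1 Proof of Theorem 4.1

Put $\gamma:=\varepsilon/\sqrt{1+\varepsilon^2}$. In the coordinates $(x_1/\varepsilon^{1/2},x_2/\varepsilon^{3/2})$, the inequalities (8) define the triangle with vertices $(0,5)$, $(7/3,1/3)$ and $(-7,-9)$. On this triangle,
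$$|x_2|\le9\varepsilon^{3/2}\le\gamma,\qquad\|x\|^2\le49\varepsilon+81\varepsilon^3\le50\varepsilon<1.$$
This proves point 1.

For the unit disc and the first measurement, the members of (2) are centered and have shape matrices
$$\operatorname{diag}(A_1,A_2)=(1+\omega\gamma^2)\operatorname{diag}\big(1,(1+\omega)^{-1}\big).$$
They all satisfy $(1-\gamma^2)/A_1+\gamma^2/A_2=1$. By the Cauchy–Schwarz inequality, $A_1+A_2$ is minimal exactly when $A_2/A_1=\gamma/\sqrt{1-\gamma^2}=\varepsilon$. This occurs at $\omega=1/\varepsilon-1$. The strip rule thus returns
$$c=0,\qquad Q=A\operatorname{diag}(1,\varepsilon),\qquad A:=\frac{1+\varepsilon}{1+\varepsilon^2},\qquad\tau=A(1+\varepsilon)>1.$$

We check that all four measurements satisfy $dh\ge q$ for this ellipse. For the first one,
$$dh=\frac{\gamma^2}{A\varepsilon}=\frac{\varepsilon}{1+\varepsilon}=q.$$
Each inequality in (8) has the form $f^Tx\le y$ with $f=(k\varepsilon,\pm1)^T$ and $y=(1+k^2)\varepsilon^{3/2}$. Here $w\ge\sqrt{A\varepsilon}$ and $f^TQ^2f=A^2\varepsilon^2(1+k^2)$. Consequently
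$$\frac{y/w}{q}=\frac{y\,w\,\tau}{f^TQ^2f}\ge\frac{1+\varepsilon}{\sqrt A}\ge1,$$
so $d\ge q$, while $h=1$. Theorem 3.1 gives point 2.

For point 3, let $Z$ have mean zero and covariance $M$. Each of the four products $(u^TZ+d)(h-u^TZ)$ has expectation $dh-q\ge0$, and $\mathbb E(1-\|Z\|^2)=0$. Every nonnegative combination therefore has nonnegative expectation, and point 3 of Lemma A.1 applies. ∎

### B.2 Proof of Theorem 4.2

Suppose that the current ellipsoid contains $\mathcal K$ and that halfspace $i$ is selected. If $w$ were zero, then $f_i^Tc=f_i^Tx\le y_i$ for $x\in\mathcal K$ and $Qf_i=0$, so this halfspace would not be selected. Hence $w>0$.

The halfspace meets the ellipsoid, so $d\ge-1$. The test in line 1 reads $w(m-d)>\eta$, so $d<m$ and Theorem 3.2 applies. The new ellipsoid therefore contains $\mathcal K$.

We have $1-e^{-t}\ge t/2$ on $[0,1]$, $m-d\le2$ and $w^2\le\tau$. The SSAL thus decreases by at least
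$$\frac{\tau(m-d)^2}{8}\ge\frac{w^2(m-d)^2}{8}>\frac{\eta^2}{8}.$$
This bounds the number of updates. The stopping condition says that the core lies in $\mathcal K_\eta$. Points 1 and 2 follow.

Let $\mathcal E(c_*,Q_*)\supset\mathcal K$ have semi-axes $\sigma_i$, and let $\ell_i$ be those of the final ellipsoid, both in decreasing order. We may assume $\tau_\eta>0$. The final core lies in $\mathcal E(c_*,Q_*)+\Delta_\eta\mathcal B$. Comparing widths in a unit direction $f$ gives
$$\sqrt{f^TQ^3f}\,/\tau_\eta\le\sqrt{f^TQ_*f}+\Delta_\eta.$$
By the Courant–Fischer theorem, $\ell_i^3/\tau_\eta\le\sigma_i+\Delta_\eta$ for each $i$. Hence
$$\tau_\eta=\sum_i\ell_i^2\le\tau_\eta^{2/3}\sum_i(\sigma_i+\Delta_\eta)^{2/3},$$
which is (9).

The closed convex sets $\mathcal K_\eta$ have the same recession cone as the compact set $\mathcal K$, so they are compact. They decrease to $\mathcal K$, whence $\Delta_\eta\to0$.

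Projecting an enclosing ellipsoid onto the affine hull of $\mathcal K$ does not increase its SSAL, and it leaves at most $k:=\dim\mathcal K$ nonzero semi-axes. For such an ellipsoid, Hölder's inequality gives
$$\Big(\sum_i\sigma_i^{2/3}\Big)^3\le k^2\sum_i\sigma_i^2.$$
This proves point 4. The argument uses only the inclusion of $\mathcal K$ and the decrease of the SSAL, which justifies the last assertion. ∎

### B.3 Proof of Theorem 4.3

Put $\tau:=(\sum_i\sigma_i^{2/3})^3$, and let $\mathcal E_0$ be centered at the origin with semi-axes $\ell_i:=(\tau\sigma_i)^{1/3}$. Then $\sum_i\ell_i^2=\tau$, and the core of $\mathcal E_0$ has semi-axes $\ell_i^3/\tau=\sigma_i$.

Since $n\ge2$, we have $\ell_i^2<\tau$, so the core lies in the interior of $\mathcal E_0$. Choose a polytope $\mathcal K$ that contains the core and lies both in $\mathcal E_0$ and in $(1+\epsilon)$ times the core. Every halfspace containing $\mathcal K$ contains the core, and point 3 follows from Theorem 3.1.

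For $\sigma_i=1$, we get $\operatorname{ssal}\mathcal E_0=n^3$ and $\operatorname{ssal}^*(\mathcal K)\le n(1+\epsilon)^2$. ∎

### B.4 Proof of Proposition 4.4

*Point 1.* Let $Q':=LXL$. The differential of $\operatorname{tr}Q'^p$ at $X=I$ is $p\,(\operatorname{tr}Q^p)\operatorname{tr}(M\,\mathrm dX)$. The map $H\mapsto\operatorname{tr}H^{-p}$ is strictly convex on positive definite matrices, and its tangent inequality at $H=Q^{-1}$ gives
$$\operatorname{tr}Q'^p\ge(\operatorname{tr}Q^p)\big[1+p\big(1-\operatorname{tr}(MX^{-1})\big)\big],$$
with equality only for $X=I$. Points 2 and 3 of Lemma A.1 therefore hold at $(z_0,X)=(0,I)$ for the new criterion, up to a positive factor in the derivative. Appendix A.2 then applies unchanged.

*Point 2.* For $0<\varepsilon\le1/100$, take $c=0$ and $Q=\operatorname{diag}(1,\varepsilon^{1/p})$, so that $M=\operatorname{diag}(1,\varepsilon)/(1+\varepsilon)$. Consider the triangle
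$$\pm2\sqrt\varepsilon\,z_1+z_2\le5\varepsilon,\qquad\sqrt\varepsilon\,z_1-z_2\le2\varepsilon.$$
For the side with normal $(k\sqrt\varepsilon,\pm1)^T$,
$$d=\frac{(1+k^2)\varepsilon}{\sqrt{1+k^2\varepsilon}}\ \ge\ \frac{(1+k^2)\varepsilon}{(1+k^2\varepsilon)(1+\varepsilon)}=q.$$
By point 1, the strip family cannot improve the ellipse. On the triangle, $\|x\|^2\le\|z\|^2\le49\varepsilon+81\varepsilon^2\le50\varepsilon$. The optimal size is thus at most $2(50\varepsilon)^p$, whereas $\operatorname{tr}Q^p>1$. Let $\varepsilon\to0$.

*Point 3.* By point 1, every defining halfspace contains $c+LM\mathcal B$. Hence so does $\mathcal E(c_*,Q_*)$, and
$$Q^{1+2p}/(\operatorname{tr}Q^p)^2\le Q_*.$$
Raise the ordered eigenvalues to the power $p/(1+2p)$ and sum them. This gives the first inequality, and Hölder's inequality gives the second. ∎
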